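# Marginal balance under hard within-stratum constraints in covariate-adaptive randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratified permuted blocks bound every within-stratum imbalance with certainty, but their overall and marginal imbalances grow with the number $m$ of strata. Minimization and its weighted extensions give up the sure bound. We study how much of it must be given up, for two equally allocated treatments and $I$ discrete covariates.

For up to $N$ independent patients from any unknown distribution, we construct a procedure that keeps every within-stratum imbalance at most one. Each of the $d$ overall and marginal imbalances has root mean square $O(\sqrt I\log^2(Nd))$.

For an arbitrary fixed order of arrival and $0<\delta\le1/6$, a second procedure keeps each within-stratum imbalance at most two, and equal to two with probability at most $\delta$. Its overall and marginal imbalances have exponential tails on the scale $I/\delta$, uniformly in $m$ and the sample size.

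Conversely, any procedure with this within-stratum guarantee has overall imbalance of order at least $\min(\sqrt m,1/\delta)$ for some fixed order. If arrivals may depend on earlier assignments, any fixed sure bound allows an overall imbalance proportional to $m$.

*Keywords:* Balancing covariates, clinical trial, marginal balance, maximum tolerated imbalance, online discrepancy, stratified permuted block.

## 1. Introduction

A clinical trial with prognostic covariates should be balanced as a whole, at each level of each covariate, and within the strata formed by crossing the covariates. These aims become hard to reconcile when many centers or biomarkers leave only a few patients in each stratum.

Stratified permuted blocks serve the third aim. Blocks of size two give the least within-stratum imbalance that parity allows. However, the variance of the overall imbalance is then the expected number of incomplete blocks. With $n$ patients and $m$ equally likely strata, this is of order $\min(m,n)$. Minimization [Taves (1974), Pocock and Simon (1975)] serves the first two aims and neglects the third.

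Hu and Hu (2012) proposed a compromise, in which Efron's (1971) biased coin is driven by a weighted sum of the three types of imbalance. They proved positive recurrence under conditions on the weights. Hu and Zhang (2020) showed that a positive within-stratum weight suffices. These theorems keep the strata fixed, and a biased coin gives no sure bound. In Hu and Hu's simulation with 1024 strata, the mean absolute overall imbalance fell from 17.07 under blocks to 0.98, but a quarter of the strata with two patients had both on the same treatment.

Tao and Zhang (2026) allow the number of covariates to diverge, and for discrete covariates they concentrate on the margins. Hierarchical rules [Zelen (1974), Signorini et al. (1993), Heritier, Gebski and Pillai (2005)] can enforce a sure bound within strata. We know of no theorem showing that their marginal imbalances escape the $\sqrt m$ growth.

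The closest results come from online discrepancy theory [Alweiss, Liu and Sawhney (2021), Liu, Sah and Sawhney (2022), Kulkarni, Reis and Rothvoss (2024), Aden-Ali (2026)]. The last two papers imply that all three types of imbalance can be made sub-Gaussian on the scale $\sqrt I$, for every fixed order of arrival. They provide neither a sure bound within strata nor a high probability of exact balance. Altschuler and Tikhomirov (2026) use a walk with bounded states, but their conclusion excludes a failure event whose probability bound grows with the sample size.

A sure bound creates a difficulty that these methods do not address. Some assignments are forced, and their effect on the margins must be cancelled by patients in other strata.

This paper asks how tight a sure bound, or *cap*, is compatible with marginal balance. The answer depends on how patients arrive.

- For independent and identically distributed patients, the model of Hu and Hu, cap one is compatible with polylogarithmic overall and marginal imbalances. No knowledge of the distribution is needed.
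- For an arbitrary fixed order, cap one forces imbalance of order $\sqrt m$ in the worst case. So do permuted blocks of any fixed size, however they are coordinated across strata. Cap two, the cap of blocks of four, allows bounds that are free of both $m$ and $n$.
- If arrivals can react to earlier assignments, every fixed cap allows imbalance proportional to $m$.

Section 2 describes the procedures and Section 3 states their properties. Section 4 discusses limitations, and Section 5 contains the proofs.

## 2. The new randomization procedures

There are $I$ covariates with $m_1,\dots,m_I\ge2$ levels, giving $m=\prod_i m_i$ strata. Patient $n$ belongs to stratum $Z_n$ and receives treatment $T_n\in\{-1,1\}$. Put

$$\nu_n(k)=\sum_{t\le n}1\{Z_t=k\},\qquad D_n(k)=\sum_{t\le n}T_t1\{Z_t=k\},\qquad D_n=\sum_{t\le n}T_t .$$

A *group* is either the whole trial or a margin, that is, one level of one covariate. There are $d=1+\sum_i m_i\ge3$ groups. Let $v_k\in\{0,1\}^d$ indicate the groups containing stratum $k$. The overall and marginal imbalances are the coordinates $M_n(a)$ of

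$$M_n=\sum_kD_n(k)v_k .$$

Choose positive weights, one for the whole trial and one for each covariate, with sum one. Let $w_a$ be the weight that applies to group $a$. Then $\sum_aw_av_k(a)=1$ for all $k$. *Equal weights* means $w_a=1/(I+1)$.

A procedure is *sequential* if $T_n$ is a function of $Z_1,\dots,Z_n$ and auxiliary random variables. It has *cap* $b$ if, for every covariate sequence, $|D_n(k)|\le b$ for all $n$ and $k$ almost surely. We write $\|X\|_2=(EX^2)^{1/2}$, and $C$ and $c_0$ denote positive absolute constants.

### 2.1. Procedure A, with cap one

Let $N\ge2$ be an upper bound on the sample size. Put $L=6\log(Nd)$ and $\varepsilon=2^{-12}$.

1. Within each stratum, the $(2j-1)$th and $(2j)$th patients form the $j$th *pair*. The first of them *opens* the pair and the second *closes* it.

2. Let $j_1=1$. Let $j_{r+1}=j_r+1$ if $j_r\le L$, and $j_{r+1}=\lceil(1+\varepsilon)j_r\rceil$ otherwise. *Wave* $r$ consists of the $j$th pairs of all strata for $j_r\le j<j_{r+1}$. Put
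$$\rho_r=3+\frac L{j_r},\qquad\gamma_r=\frac1{960\rho_rL^2}.$$

3. A patient who closes a pair receives the treatment opposite to that of the patient who opened it.

4. Suppose patient $n$ opens a pair of wave $r$ in stratum $k$. Let $M^r_{n-1}$ be the vector of group imbalances among the earlier patients of that wave. Let $u_n$ be the truncation to $[-1/2,1/2]$ of
$$-\gamma_r\sum_aw_av_k(a)M^r_{n-1}(a).$$
Set $T_n=1$ with probability $(1+u_n)/2$.

**Remark 2.1.** The sum in step 4 is Hu and Hu's score without its within-stratum term, computed in one wave. A probability that is linear in such a score is the rule of Alweiss, Liu and Sawhney (2021). Their analysis requires control of every assignment, which step 3 removes.

### 2.2. Procedure B, with cap two

Fix $0<\delta\le1/6$. Let $f$ be the probability density on $\mathbb R^d$ proportional to $\exp(-\delta\sum_aw_a|g(a)|)$.

The procedure keeps four *ledgers*, indexed by $c=1,\dots,4$. Ledger $c$ contains a vector $G^c\in\mathbb R^d$ and a sign $S^c(k)=\pm1$ for each stratum. It also contains a flag, on or off, for each stratum that currently has an even number of patients.

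1. Draw $G^1$ from $f$, and independently draw fair signs $S^1(k)$. Ledger 3 starts with the same vector and signs. Ledgers 2 and 4 start with their negatives. All flags start as independent fair coins.

2. When a patient arrives in stratum $k$, write $s_c=S^c(k)$ and compute
$$H^c=G^c-\tfrac12s_cv_k,\qquad
\beta_c=\frac{f(H^c+v_k/2)-f(H^c-v_k/2)}{f(H^c+v_k/2)+f(H^c-v_k/2)}.$$

3. Suppose the stratum has an even number of earlier patients. Put $\mu_c=s_c/2$ if its flag in ledger $c$ is on, and $\mu_c=3\beta_c/2$ otherwise. For $j=1,\dots,4$, let
$$h_j=(1,1,1,1)-2e_j,\qquad \lambda_j=\langle\mu,h_j\rangle/4,$$
where $e_j$ is the $j$th coordinate vector. Choose the new sign vector $s'=\operatorname{sgn}(\lambda_j)h_j$ with probability $|\lambda_j|$. With the remaining probability, choose it uniformly from $\pm h_1,\dots,\pm h_4$. Discard the stratum's flags.

4. Suppose the stratum has an odd number of earlier patients, with imbalance $\sigma=\pm1$. Put
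$$\mu_c=\delta s_c+(1-\delta)\beta_c,\qquad \pi_c=\frac{1+\sigma\mu_c}2,\qquad q=\frac\sigma4\sum_c\mu_c .$$
   - With probability $q$, set all four new signs to $\sigma$ and turn all four flags on.
   - Otherwise select exactly two ledgers, with inclusion probabilities $(\pi_c-q)/(1-q)$. A selected ledger gets $s_c'=\sigma$, and its flag is on with probability $(\pi_c/2-q)/(\pi_c-q)$. Each other ledger gets $s_c'=-\sigma$ and a fair flag.

5. Assign $T_n=\frac12\sum_c(s_c'-s_c)$. Set $S^c(k)=s_c'$ and $G^c=H^c+\frac12s_c'v_k$.

Section 5.2 shows that these steps are well defined and that $T_n=\pm1$.

**Remark 2.2.** Entries of a ledger can be drawn when first needed, so each patient requires $O(I)$ operations. Stationary auxiliary walks were used by Liu, Sah and Sawhney (2022). Coupling several of them so that their increments sum to $\pm1$ is due to Aden-Ali (2026). We use the Laplace density for its bounded likelihood ratios, as in Dwork et al. (2006). The flags are the new device. They make the forced return from imbalance two compatible with exact stationarity of every ledger.

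**Example 1.** Let $\delta=1/6$, and suppose a stratum has imbalance $1$. If all $\beta_c=0$, its next patient raises the imbalance to $2$ with probability $q=1/12$. If instead all $\beta_c=-1/12$, the ledgers indicate an excess of treatment $1$ in the patient's groups, and $q$ falls to $1/72$. Steering of this size is enough to keep the margins bounded in probability.

## 3. Theoretical properties of the new designs

We begin with the sampling model of Hu and Hu (2012).

**Theorem 3.1.** *Let $Z_1,\dots,Z_N$ be independent and identically distributed, with any distribution on the strata. Procedure A has cap one. For every $n\le N$, group $a$ and $x>0$,*

$$\|M_n(a)\|_2\le\frac{C\log^2(Nd)}{\sqrt{w_a}},\qquad
P(|M_n(a)|\ge x)\le2\exp\Big\{-\frac{w_ax^2}{C\log^4(Nd)}\Big\}+N^{-2}.$$

**Remark 3.1.** Under cap one, a stratum is exactly balanced whenever its size is even. Thus Procedure A minimizes every $|D_n(k)|$ at all times. With equal weights, its overall and marginal imbalances are $O(\sqrt I\log^2(Nd))$. The covariates of a patient may be arbitrarily dependent, and the stratum probabilities may differ by arbitrarily large factors.

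The next theorem holds for every fixed sequence. By conditioning, it also covers any arrival process that is independent of the randomization, including time trends and staggered opening of centers.

**Theorem 3.2.** *Let $0<\delta\le1/6$ and fix any covariate sequence. Procedure B has the following properties for every $n$.*

*(i) It has cap two, and $P(|D_n(k)|=2)\le\delta$ for every stratum $k$.*

*(ii) For every group $a$, $x>0$ and $\theta\in\mathbb R^d$,*

$$P(|M_n(a)|\ge x)\le4e^{-\delta w_ax/4},\qquad
\|\langle\theta,M_n\rangle\|_2\le\frac6\delta\Big(\sum_a\frac{\theta_a^2}{w_a^2}\Big)^{1/2}.$$

*(iii) $P(T_n=1)=1/2$, and for every real function $h$ on the strata,*

$$\Big\|\sum_kh(k)D_n(k)\Big\|_2\le2\Big(\sum_{k:\nu_n(k)>0}h(k)^2\Big)^{1/2}.$$

*(iv) Given $N\ge2$, replace $f$ by the density of independent centered normal variables with variances $24\log N/(\delta^2w_a)$, and truncate each $\beta_c$ to $[-\delta/2,\delta/2]$. The modified procedure satisfies (i), and for $n\le N$,*

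$$\|M_n(a)\|_2\le\frac{21}\delta\sqrt{\frac{\log N}{w_a}}.$$

**Remark 3.2.** Suppose the responses are

$$Y_t=\tfrac12\tau T_t+\langle\theta,v_{Z_t}\rangle+h(Z_t)+e_t.$$

Let the errors be independent and centered, with variance $\sigma_e^2$, and independent of the assignments. Under Procedure B, $\hat\tau=(2/n)\sum_{t\le n} T_tY_t$ is unbiased. By (ii) and (iii),

$$\operatorname{Var}\hat\tau\le\frac{4\sigma_e^2}n+\frac4{n^2}\bigg\{\frac6\delta\Big(\sum_a\frac{\theta_a^2}{w_a^2}\Big)^{1/2}+2\Big(\sum_{k:\nu_n(k)>0}h(k)^2\Big)^{1/2}\bigg\}^2.$$

For fixed $\delta$ and weights, a main effect therefore enters the bound once per margin, and an interaction once per occupied stratum.

We now show that the factor $1/\delta$ is unavoidable. We read $1/0$ as $\infty$.

**Theorem 3.3.** *Let $B\ge2$ be even and $0\le\delta\le1$. Consider any sequential procedure with the following property: for every covariate sequence, each stratum is exactly balanced just after its $B$th patient with probability at least $1-\delta$.*

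*(i) For some fixed sequence and some $n$,*

$$\|D_n\|_2\ge c_0\min(\sqrt m,1/\delta).$$

*(ii) If $I\ge2$, then for some fixed sequence, some $n$ and some margin $a$,*

$$\|M_n(a)\|_2\ge c_0\sqrt I\,\min(\sqrt{m_1},1/\delta).$$

The case $\delta=0$ covers every way of coordinating permuted blocks of size $B$ across strata. It also shows that Theorem 3.1 cannot be extended to all fixed orders.

**Corollary 3.1.** *For $0\le\delta\le1/6$, consider the sequential procedures that satisfy Theorem 3.2(i) for every covariate sequence. Let $R(\delta)$ be the infimum, over these procedures, of the supremum of $\|M_n(a)\|_2$ over fixed sequences, times and groups. Then*

$$c_0\min\Big(\sqrt m,\frac1\delta\Big)\le R(\delta)\le\min\Big(\sqrt m,\frac{6(I+1)}\delta\Big).$$

For fixed $I$, this determines the order of $R(\delta)$ for all $m$ and all such $\delta$. In particular, two is the smallest cap that permits bounded marginal imbalances under every fixed order.

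**Theorem 3.4.** *Let a sequential procedure have an integer cap $b$, and let $x$ be a positive integer with $2^{b+2}x\le m$.*

*(i) There is a rule for choosing each patient's stratum from the earlier assignments under which, almost surely, $|D_n|\ge x$ for some $n\le2^{b+3}x$.*

*(ii) For some fixed sequence and some $n$, $P(|D_n|\ge x)\ge\exp(-2^{b+3}x)$.*

**Remark 3.3.** By (ii), no procedure with a fixed cap has tails that decay faster than exponentially, uniformly in $m$ and the order of arrival. The sub-Gaussian bounds cited in Section 1 are therefore incompatible with a cap. Part (i) is an elementary argument of the kind used for balancing games by Spencer (1977) and Bárány (1979).

## 4. Conclusion

The large marginal imbalances of stratified randomization are not a necessary cost of its within-stratum guarantee. For independent and identically distributed patients, perfect stratification allows polylogarithmic marginal imbalances. For any fixed order, an occasional within-stratum imbalance of two is enough to keep the margins bounded in probability.

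The results have four limitations.

- The constants have not been optimized, and those of Procedure A are very large. We make no claim about numerical performance in trials of a few hundred patients.
- We do not know whether any logarithmic factor is needed in Theorem 3.1.
- For fixed orders, with $m_1\ge\delta^{-2}$, the lower bound is of order $\sqrt I/\delta$. Our upper bounds are of order $I/\delta$, or $\sqrt{I\log N}/\delta$ up to time $N$. The exact dependence on $I$ remains open.
- Nearly perfect balance within a stratum makes every second assignment predictable to anyone who knows that stratum's history, so that history must be concealed.

Unequal allocation and more than two treatments are left for future work.

## 5. Proofs

### 5.1. Proof of Theorem 3.1

The cap follows from step 3. For the margins, we write each imbalance as a weighted sum of martingale differences. The weights depend only on the arrivals, and we bound them by deleting patients in reverse order.

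**A linear representation.** Let $\phi_k(a)=\sqrt{w_a}\,v_k(a)$, so that $\phi_k$ is a unit vector. Fix a wave $r$, write $j=j_r$, and omit the subscript from $\rho_r$ and $\gamma_r$. Put

$$K=48\rho,\qquad g=\frac1{20L^2K^2}.$$

Then $\gamma=Kg$. Also $L\ge6\log6>10$.

Let $O_s$ be the set of strata with $\nu_s(k)=2i-1$ for some $j_r\le i<j_{r+1}$. These strata have an open pair of the wave. Let $C_s$ be the set with $\nu_s(k)=2i$ for some such $i$.

For a patient $s$ who opens a pair, put $\xi_s=T_s-u_s$. Given the whole covariate sequence, these variables are martingale differences, each with conditional range of length two. Suppose the coefficients $\alpha_s$ depend only on the covariates and $\sum\alpha_s^2\le W$. Orthogonality and the Azuma–Hoeffding inequality then give, conditionally on the covariates,

$$E\Big(\sum\alpha_s\xi_s\Big)^2\le W,\qquad
P\Big(\Big|\sum\alpha_s\xi_s\Big|\ge x\Big)\le2e^{-x^2/(2W)}.\tag{5.1}$$

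We define numbers $X_s(k)$ for $k\in O_s$, and put $V_s=\sum_{k\in O_s}X_s(k)\phi_k$. When patient $s$ opens a pair of the wave in stratum $k$, set

$$X_s(k)=\xi_s-\gamma\langle\phi_k,V_{s-1}\rangle,$$

and keep this value until the pair closes. Completed pairs contribute nothing to an imbalance. Hence, as long as no truncation has occurred in step 4,

$$X_s(k)=D_s(k)\quad(k\in O_s),\qquad V_s(a)=\sqrt{w_a}\,M_s^r(a).\tag{5.2}$$

Fix $n\le N$ and a unit vector $\theta$. Put $\alpha_n(k)=\langle\theta,\phi_k\rangle$ for $k\in O_n$. For $s=n,\dots,1$, define $\alpha_{s-1}$ on $O_{s-1}$ as follows.

- If $Z_s=k\in C_s$, extend $\alpha_s$ to $O_{s-1}=O_s\cup\{k\}$ by the value zero.
- If $Z_s=k\in O_s$, then $O_{s-1}=O_s\setminus\{k\}$. Put $\alpha_{s-1}(l)=\alpha_s(l)-\gamma\alpha_s(k)\langle\phi_k,\phi_l\rangle$.
- Otherwise put $\alpha_{s-1}=\alpha_s$.

Substituting the definition of $X_s$ at each step yields

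$$\langle\theta,V_n\rangle=\sum_{s\le n:\,Z_s\in O_s}\alpha_s(Z_s)\xi_s.\tag{5.3}$$

Let $W_n(\theta)$ be the sum of the squared coefficients in (5.3). It is a function of $Z_1,\dots,Z_n$.

**A comparison of open and closed pairs.** Call time $s$ *good* if

$$\sum_{k\in C_s}\phi_k\phi_k^\top\preceq4\rho\Big(\sum_{k\in O_s}\phi_k\phi_k^\top+L\,\mathrm{Id}\Big).\tag{5.4}$$

**Lemma 5.1.** *Time $s\ge1$ fails to be good with probability at most $e\sqrt s\,(d+s)e^{-L}$.*

*Proof.* Let $p_k=P(Z_1=k)$. First replace the counts by independent Poisson variables $\nu(k)$ with means $sp_k$. Call a stratum *heavy* if $sp_k>2\rho j=6j+2L$.

There are at most $s$ heavy strata. Every stratum in $C_s$ has count at most $2(1+\varepsilon)j\le3j$. For a heavy stratum,

$$P(\nu(k)\le3j)\le e^{3j}Ee^{-\nu(k)}\le e^{3j-sp_k/2}\le e^{-L}.$$

So, except with probability $se^{-L}$, no heavy stratum belongs to $C_s$.

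For any other stratum and $i\ge j$,

$$P(\nu(k)=2i)=\frac{sp_k}{2i}P(\nu(k)=2i-1)\le\rho P(\nu(k)=2i-1).$$

Thus $P(k\in C_s)\le\rho P(k\in O_s)$. Put $\zeta_k=1\{k\in C_s\}-4\rho\,1\{k\in O_s\}$ and $t=1/(4\rho)$. Then

$$Ee^{t\zeta_k}-1\le2tP(k\in C_s)-(1-e^{-1})P(k\in O_s)\le0.$$

We use Theorem 3.6 of Tropp (2012). For independent bounded symmetric random matrices $Y_k$ and $t>0$, it states that

$$P\Big\{\lambda_{\max}\Big(\sum Y_k\Big)\ge x\Big\}\le e^{-tx}\operatorname{tr}\exp\Big(\sum\log Ee^{tY_k}\Big).$$

Take $Y_k=\zeta_k\phi_k\phi_k^\top$ for the strata that are not heavy. Since $\phi_k\phi_k^\top$ is a projection,

$$\log Ee^{tY_k}=(\log Ee^{t\zeta_k})\,\phi_k\phi_k^\top\preceq0.$$

With $x=4\rho L$, the probability is at most $de^{-L}$. Hence (5.4) fails with probability at most $(d+s)e^{-L}$ for Poisson counts.

Conditioning their total to equal $s$ recovers the law of $\nu_s$. The conditioning event has probability at least $1/(e\sqrt s)$. ∎

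**A supermartingale in reverse time.**

**Lemma 5.2.** *For every fixed unit vector $\theta$ and $n\le N$,*

$$P\{W_n(\theta)>24/g,\ \text{and times }1,\dots,n\text{ are all good}\}\le e^{-L}.$$

*Proof.* Define

$$\Phi_s=\min_{\vartheta\in\mathbb R^d}\Big\{\frac{|\vartheta|^2}g+\sum_{k\in O_s}\big(\alpha_s(k)-\langle\vartheta,\phi_k\rangle\big)^2\Big\},$$

$$\Psi_s=\Phi_s+\frac18\sum_{s<t\le n:\,Z_t\in O_t}\alpha_t(Z_t)^2.$$

Taking $\vartheta=\theta$ shows that $\Psi_n\le1/g$. Also $\Psi_0=W_n(\theta)/8$.

Let $\mathcal G_s$ be generated by $\nu_s$ and $Z_{s+1},\dots,Z_n$. These $\sigma$-fields increase as $s$ decreases. The quantities $\alpha_s$ and $\Psi_s$, and the event that $s$ is good, are $\mathcal G_s$-measurable. By exchangeability,

$$P(Z_s=k\mid\mathcal G_s)=\nu_s(k)/s.$$

We claim that

$$E(\Psi_{s-1}^L\mid\mathcal G_s)\le\Psi_s^L\quad\text{whenever }s\text{ is good}.\tag{5.5}$$

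If $\Psi_s=0$, then $\alpha_s=0$ and the claim is immediate. Otherwise write $\Psi=\Psi_s$, and let $\vartheta$ attain the minimum in $\Phi_s$. Put $y_k=\langle\vartheta,\phi_k\rangle$ for every stratum, and $z_k=\alpha_s(k)-y_k$ for $k\in O_s$. Then

$$y_k^2\le g\Psi\quad\text{for all }k,\qquad y_k^2+z_k^2\le\Psi\quad\text{for }k\in O_s.\tag{5.6}$$

The normal equation $\vartheta/g=\sum_{k\in O_s}z_k\phi_k$ gives

$$\sum_{k\in O_s}z_ky_k=|\vartheta|^2/g.\tag{5.7}$$

Put

$$Q=|\vartheta|^2/g+\sum_{k\in O_s}y_k^2,$$

and let $J_k$ be the value of $(\Psi_{s-1}/\Psi)^L-1$ when $Z_s=k$. Then $J_k=0$ outside $O_s\cup C_s$. We use the inequalities $(1+u)^L\le e^{Lu}$ for $u\ge-1$, and $e^u-1\le2u$ for $0\le u\le1$.

*Case 1: $k\in C_s$.* Using the same $\vartheta$ at time $s-1$ shows that $\Psi_{s-1}\le\Psi+y_k^2$. Since $Lg\le1$, (5.6) gives $J_k\le2Ly_k^2/\Psi$. By (5.4), $\sum_{k\in C_s}y_k^2\le4\rho Q$. Therefore

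$$\sum_{k\in C_s}\max(J_k,0)\le8\rho LQ/\Psi.\tag{5.8}$$

*Case 2: $k\in O_s$.* Write $\alpha=\alpha_s(k)=y_k+z_k$, and use the vector $\vartheta-\gamma\alpha\phi_k$ at time $s-1$. This leaves every other residual $z_l$ unchanged. Since $\gamma=Kg$ and $K^2g\le1/8$,

$$\begin{aligned}
\Psi_{s-1}-\Psi&\le-2K\alpha y_k-z_k^2+\big(K^2g+\tfrac18\big)\alpha^2\\
&\le-K(2z_ky_k+y_k^2)-\tfrac12(z_k^2+y_k^2).
\end{aligned}\tag{5.9}$$

Let $x_k=-LK(2z_ky_k+y_k^2)/\Psi$. By the Cauchy–Schwarz inequality and (5.6),

$$x_k^2\le5L^2K^2g\,\frac{z_k^2+y_k^2}\Psi=\frac{z_k^2+y_k^2}{4\Psi}\le\frac14.$$

Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, (5.9) gives

$$1+J_k\le e^{x_k-x_k^2}\le1+x_k.$$

Summing over $O_s$ and using (5.7),

$$\sum_{k\in O_s}J_k\le-KLQ/\Psi.\tag{5.10}$$

Maximizing (5.9) over $z_k$ also gives $\Psi_{s-1}-\Psi\le2K^2y_k^2$. Since $2LK^2g\le1$,

$$J_k\le4K^2Ly_k^2/\Psi\qquad(k\in O_s).\tag{5.11}$$

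We now weight these bounds by the counts. Put $n_0=2j-1$. On $C_s$ we have $\nu_s(k)\le3n_0$. On $O_s$ we have

$$0\le\nu_s(k)-n_0\le n_0/(8K).$$

Indeed, the difference is zero if $j\le L$. If $j>L$, it is at most $2\varepsilon n_0$, and $K\le192$.

Apply (5.10) to the common part $n_0$ of the counts on $O_s$, and (5.11) to the excess. Together with (5.8), this gives

$$\sum_k\nu_s(k)J_k\le\frac{n_0LQ}\Psi\Big(-K+\frac K2+24\rho\Big)=0.$$

This proves (5.5). Iterating from $s=n$ down to $s=1$,

$$E\big[(W_n(\theta)/8)^L\,1\{1,\dots,n\text{ are good}\}\big]\le g^{-L}.$$

By Markov's inequality, the required probability is at most $3^{-L}\le e^{-L}$. ∎

**Completion of the proof.** Restore the wave index. Only waves with $j_r\le N$ matter, and there are at most $N$ of them.

Let $\mathcal E$ be the event that $W_n^r(\theta)\le24/g_r$ for all these waves and all $n\le N$, for the following choices of $\theta$: the $d$ coordinate vectors, and $\phi_{Z_{n+1}}$ when $n<N$. Lemma 5.2 applies to the last choice because $Z_{n+1}$ is independent of $Z_1,\dots,Z_n$. The event $\mathcal E$ depends only on the covariates, and the two lemmas give

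$$P(\mathcal E^c)\le\big\{eN^{5/2}(d+N)+N^2(d+1)\big\}e^{-L}\le4N^4de^{-L}.$$

If the first truncation occurs at patient $n+1$, in wave $r$, then (5.2) implies $|\gamma_r\langle\phi_{Z_{n+1}},V_n^r\rangle|>1/2$. On $\mathcal E$,

$$\gamma_r^2W_n^r(\phi_{Z_{n+1}})\le24K_r^2g_r=\frac6{5L^2}.$$

By (5.1), the conditional probability of this truncation is at most $2e^{-5L^2/48}\le2e^{-L}$. Hence $\mathcal E$ holds and no truncation occurs, except on an event of probability at most

$$(4N^4d+2N)e^{-L}\le N^{-2}.$$

Outside that exceptional event, $\sqrt{w_a}\,M_n(a)=\sum_rV_n^r(a)$. Different waves involve different variables $\xi_s$. So, on $\mathcal E$, the squared coefficients of this sum total at most

$$\sum_r\frac{24}{g_r}\le CL^2\sum_r\rho_r^2\le CL^4.$$

For the last inequality, the waves with $j_r\le L$ contribute at most $\sum_{j\ge1}(4L/j)^2$ to $\sum_r\rho_r^2$. There are $O(\log N)$ other waves, each with $\rho_r\le4$.

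Both assertions now follow from (5.1), using $|M_n(a)|\le N$ on the exceptional event. ∎

### 5.2. Proof of Theorem 3.2

**The procedure is well defined.** Since $\sum_aw_av_k(a)=1$,

$$|\log f(H+v_k/2)-\log f(H-v_k/2)|\le\delta.$$

Therefore $|\beta_c|\le\tanh(\delta/2)\le\delta/2$.

We show by induction that $T_n=\pm1$, that

$$D_n(k)=\frac12\sum_cS_n^c(k),\qquad M_n=\sum_cG_n^c,\tag{5.12}$$

and that all four flags of a stratum are on whenever its absolute imbalance is two. The last two statements hold initially. Step 5 preserves (5.12).

In step 3, $|\mu_c|\le1/2$. The vectors $h_1,\dots,h_4$ are orthogonal and have length two. Hence

$$\mu=\sum_j\lambda_jh_j,\qquad\sum_j|\lambda_j|\le2\Big(\sum_j\lambda_j^2\Big)^{1/2}=|\mu|\le1.$$

So the step defines a distribution with mean $\mu$. Every outcome has $\frac12\sum_cs_c'=\pm1$. If the old imbalance is zero, this gives $T_n=\pm1$.

If the old imbalance is $2\sigma$ with $\sigma=\pm1$, all signs equal $\sigma$ and all flags are on. Then $\lambda_j=\sigma/4$ for every $j$. The new imbalance is surely $\sigma$, and $T_n=-\sigma$.

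In step 4, $\sum_cs_c=2\sigma$. Thus

$$q=\frac\delta2+\frac{(1-\delta)\sigma}4\sum_c\beta_c\in[0,\delta].$$

Also $|\mu_c|\le3\delta/2\le1/4$, so $2q\le1/3<3/8\le\pi_c\le5/8$. The inclusion and flag probabilities therefore lie in $[0,1]$.

Since $\sum_c\pi_c=2+2q$, the inclusion probabilities sum to two. They can be realized by systematic sampling [Madow (1949)]. Lay half-open intervals of these lengths end to end on $[0,2)$, and select those containing $U$ and $U+1$, where $U$ is uniform on $[0,1)$.

The new imbalance is $2\sigma$ with probability $q$, in which case all flags are on. Otherwise it is zero. This completes the induction and proves (i). So far we have used only $|\beta_c|\le\delta/2$.

**Each ledger is stationary.** We claim that, at every time, the entries of any one ledger are independent, its signs and flags are fair, and its vector has density $f$. This holds initially because $f$ is even.

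Condition on the whole past. In step 3, $s_c'$ has mean $\mu_c$. In step 4,

$$P(s_c'=\sigma)=\pi_c,\qquad P(s_c'=\sigma,\text{ flag on})=\frac{\pi_c}2,\qquad P(s_c'=-\sigma,\text{ flag on})=\frac{1-\pi_c}2.$$

So $s_c'$ again has mean $\mu_c$, and the new flag is an independent fair coin. These transition laws depend only on ledger $c$ and the fixed covariate sequence. Each ledger is therefore a Markov chain on its own.

Suppose the claim holds before a patient arrives in stratum $k$. Under the product law, $(s_c,H^c)$ has density $\frac12f(H+sv_k/2)$. Let $\mathcal H$ be generated by $H^c$ and the entries of ledger $c$ for the other strata. Then

$$E(s_c\mid\mathcal H)=\beta_c.$$

In step 3, averaging over the fair flag gives

$$E(s_c'\mid\mathcal H)=\tfrac14\beta_c+\tfrac34\beta_c=\beta_c.$$

In step 4,

$$E(s_c'\mid\mathcal H)=\delta\beta_c+(1-\delta)\beta_c=\beta_c.$$

The mean determines the law of a sign, and the update leaves $H^c$ unchanged. Hence the product law is preserved.

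**Parts (ii) and (iii).** The coordinates of $G_n^c$ are independent and centered, with

$$P(|G_n^c(a)|\ge x)=e^{-\delta w_ax},\qquad EG_n^c(a)^2=\frac2{\delta^2w_a^2}.$$

A union bound and the triangle inequality in (5.12) give (ii), since $4\sqrt2<6$.

All signs are fair, so $ET_n=0$. Unoccupied strata have zero imbalance, and therefore

$$\sum_kh(k)D_n(k)=\frac12\sum_{c=1}^4\ \sum_{k:\nu_n(k)>0}h(k)S_n^c(k).$$

Each inner sum involves independent fair signs. The triangle inequality gives (iii).

**Part (iv).** Truncation ensures $|\beta_c|\le\delta/2$. Thus (i), the identities (5.12) and the Markov property remain valid.

Put $\omega^2=24\delta^{-2}\log N$. The logarithm of the density ratio in step 2 is now

$$-\omega^{-2}\Big(\sum_aw_av_k(a)G^c(a)-\frac{s_c}2\Big).$$

Under the product law, the sum is normal with mean zero and variance $\omega^2$. Truncation requires this logarithm to exceed $\delta$ in absolute value, and hence requires the sum to exceed $\delta\omega^2/2$ in absolute value. The probability of that event is at most $2e^{-\delta^2\omega^2/8}=2N^{-3}$.

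By the stationarity argument, one step moves the product law by at most $2N^{-3}$ in total variation. Markov kernels contract total variation. So, up to time $N$, each ledger is within $2N^{-2}$ of the product law.

Finally, $M_n(a)^2\le\sum_c\min\{N^2,4G_n^c(a)^2\}$. Hence

$$EM_n(a)^2\le\frac{16\omega^2}{w_a}+8\le\frac{441\log N}{\delta^2w_a}.\qquad∎$$

### 5.3. Proofs of Theorem 3.3 and Corollary 3.1

Consider a family of $m'\ge2$ strata, and put

$$\ell=\max\Big\{1,\Big\lfloor\min\Big(\frac{m'}2,\frac1{256\delta^2}\Big)\Big\rfloor\Big\}\ge\frac{\min(m',\delta^{-2})}{512}.$$

In a first stage, send $B-1$ patients to each stratum of the family. Their imbalances are odd. Let $y_k=\pm1$ be the sign opposite to the imbalance of stratum $k$.

In a second stage, choose $\ell$ strata of the family uniformly without replacement, and send one more patient to each. Let $X$ be the sum of these $\ell$ assignments. We claim that

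$$E|X|\ge\sqrt\ell/8.\tag{5.13}$$

This is immediate if $\ell=1$. Otherwise $\delta\sqrt\ell\le1/16$. Let $Y$ be the sum of $y_k$ over the chosen strata. An assignment different from $y_k$ leaves stratum $k$ unbalanced, so

$$E|X-Y|\le2\delta\ell\le\sqrt\ell/8.$$

It remains to show that $E|Y|\ge\sqrt\ell/4$. The procedure is sequential, so the chosen strata are independent of $(y_k)$. Condition on $(y_k)$, and let $\bar y$ be its average. If $|\bar y|\ge1/4$, then $E|Y|\ge\ell/4$.

If $|\bar y|<1/4$, generate the sample by drawing $\ell$ disjoint random couples of strata and tossing a coin within each couple. Let $\kappa$ be the number of couples whose two signs differ. Then $E\kappa\ge\ell(1-\bar y^2)/2$.

Given the couples, $Y$ is a constant plus a sum of $\kappa$ independent fair signs. That sum is symmetric, with second moment $\kappa$ and fourth moment at most $3\kappa^2$. By symmetry and Hölder's inequality,

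$$E|Y|\ge E\sqrt{\kappa/3}\ge\frac{E\kappa}{\sqrt{3\ell}}\ge\frac{\sqrt\ell}4.$$

This proves (5.13).

For (i), take the family of all $m$ strata. Then $X$ is the difference of the overall imbalances at two fixed times. One of them has root mean square at least $\sqrt\ell/16$. The random covariate sequence is independent of the procedure, so some fixed sequence gives at least this value.

For (ii), let $h\ge I/2$ be the largest power of two not exceeding $I-1$, and let $\mathsf H$ be a Hadamard matrix of order $h$. Each column of $\mathsf H$ prescribes one of two levels for each of the covariates $2,\dots,h+1$. Fix any later covariates and let the first covariate vary. This gives $h$ disjoint families of $m_1$ strata.

Run the first stage for all families, and then the second stage for all families. Let $\mathbf X=(X_1,\dots,X_h)$ contain their second-stage sums. By (5.13),

$$\sum_{i=1}^hE(\mathsf H\mathbf X)_i^2=h\sum_{t=1}^hEX_t^2\ge h^2\ell/64.$$

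Now $(\mathsf H\mathbf X)_i$ is the second-stage change in the difference between two marginal imbalances of covariate $i+1$. It is therefore a signed sum of four marginal imbalances. For some $i$, one of these has root mean square at least $\sqrt{h\ell}/32$. Passing to a fixed sequence proves (ii).

For Corollary 3.1, the lower bound is (i) with $B=2$. Independent blocks of size two give the upper bound $\sqrt m$. Theorem 3.2(ii) with equal weights gives $6(I+1)/\delta$. ∎

### 5.4. Proof of Theorem 3.4

Put $K_j=(2^{b-j+2}-2)x$ for $j=0,\dots,b$. Then $K_0\le m$, $K_b=2x$ and $K_{j+1}=K_j/2-x$.

In round $j$, send one patient to each of $K_j$ strata whose imbalance is $j$. Stop as soon as $|D_n|\ge x$. If round $j<b$ ends without stopping, its assignments sum to more than $-2x$. More than $K_j/2-x=K_{j+1}$ strata have then reached imbalance $j+1$, so the next round is possible.

In round $b$, the cap forces all $2x$ assignments to be $-1$. The process must therefore stop by the end of that round. It uses at most $\sum_jK_j\le2^{b+3}x$ patients, which proves (i).

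There are at most $2^{2^{b+3}x}$ possible stopped sequences of assignments. One of them has probability at least $\exp(-2^{b+3}x)$. Fix the covariate sequence that the rule produces along it. Since the procedure is sequential, those assignments have the same probability under this fixed sequence. This proves (ii). ∎
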